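\documentclass[10pt]{article}

\usepackage{enumerate}
\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amssymb}
\usepackage{amsthm}

\title{\bf Unique Prime Factorization of Abstract Storage Devices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newcommand{\St}{\mathcal{S}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\refines}{\sqsubseteq}
\newcommand{\cart}{\mathbin{\square}}
\newcommand{\ev}[1]{\langle #1 \rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\theoremstyle{definition}
\newtheorem{definition}{Definition}

\begin{document}
\maketitle

\begin{abstract}
An abstract storage device (ASD) is a finite set of states together
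with a family of partitions, one of which the reader may choose to
observe. K\"onig, Maurer and Tessaro showed that an ASD has at most one
factorization into binary-output devices, and asked whether
factorizations into arbitrary prime devices are unique.

We prove that they are: every finite ASD is a direct product of prime
ASD's in exactly one way, up to order and equivalence of the factors.
Computing the factors is polynomial-time Turing equivalent to graph
isomorphism, and takes polynomial time for minimal connected devices.
Uniqueness extends to minimal connected devices whose read operations
have noisy or quantum outputs, but it fails for some disconnected noisy
devices.
\end{abstract}

\section{Introduction}

\subsection{Motivation}

Some memories cannot be read out in full. The reader picks one of
several available questions and learns the answer to that question
only. Quantum memories and oblivious transfer are familiar instances.
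K\"onig, Maurer and Tessaro~\cite{KMT} introduced \emph{abstract storage
devices} (ASD's) as a deterministic model of this situation. Two ASD's
are equivalent if each can simulate the other, and the \emph{direct
product} of two ASD's describes their use side by side.

Every ASD breaks up into \emph{prime} devices, which cannot be split
any further. If the primes are unique, they form a complete invariant,
and they tell us all the ways in which the device can be built from
separate parts. The factorization theorem of~\cite[Theorem~12]{KMT}
gives a partial result: two equivalent products of \emph{binary}
devices have the same factors. It does not apply to devices without a
binary factorization, and it does not exclude that a product of binary
devices has a second factorization with non-binary primes. The general
question is posed as an open problem in~\cite{KMT}, and we know of no
later progress on it.

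Experience with other structures suggests a negative answer. Connected
graphs factor uniquely under the Cartesian product~\cite{Sab60,Viz63},
and McKenzie~\cite{McK71} proved refinement theorems for connected
reflexive relations. Without connectivity, however, uniqueness fails for
partial orders~\cite{NH50} and for the standard graph products
(see~\cite{HIK,Woe}). The counterexamples arise from the identity
\begin{equation}
  \label{eq:nh}
  (1+x)(1+x^2+x^4) = (1+x+x^2)(1+x^3)
\end{equation}
by substituting a connected structure for $x$ and reading the sums as
disjoint unions. ASD's can be disconnected too. We show that they
nevertheless escape this obstruction. Once one records how each connected
factor depends on the reader's choice, the polynomial describing an ASD
is \emph{multilinear}.

\subsection{Contributions and Outline of This Paper}

Our main result is Theorem~\ref{thm:main} in Section~\ref{sec:general}:
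every finite ASD has a unique prime factorization. This answers the
question of~\cite{KMT}. The proof also describes the prime factors
explicitly.

Section~\ref{sec:connected} prepares the proof by treating connected
devices. We attach to a device a graph that turns direct products into
Cartesian products. This strategy goes back to the Cartesian skeletons of
Feigenbaum and Sch\"affer~\cite{FS92} and of Hammack and
Imrich~\cite{HI09}. Reductions to Cartesian products of graphs have also
been used for finite metric spaces~\cite{AF00} and, recently, for
matroids~\cite{Mat26}. Encoding a disconnected structure by a polynomial
is classical as well~\cite{NH50,Woe}. The new ingredients are the choice
of variables that makes the polynomial multilinear, and the criterion
that decides which of its factors come from factors of the device.

In Section~\ref{sec:complexity}, we show that factoring ASD's is
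polynomial-time Turing equivalent to graph isomorphism. Polynomial time
suffices for minimal connected devices, and also for finding the binary
factorizations studied in~\cite{KMT}.

Section~\ref{sec:noisy} allows noisy and quantum outputs. There,
factorization is still unique for minimal connected devices, while a
disconnected device with 63 states has two different prime
factorizations. Thus the main theorem depends on the reads being
deterministic.

Definitions and the facts we borrow are collected in
Section~\ref{sec:preliminaries}.

\section{Preliminaries}
\label{sec:preliminaries}

\paragraph{Reads.}
A \emph{read} on a finite nonempty set $\St$ is a partition $\pi$ of
$\St$. We write $s \equiv_\pi t$ if $s$ and $t$ share a block, and
$\pi \refines \rho$ if $\pi$ refines $\rho$. The blocks of
$\pi \times \pi'$ are the products of a block of $\pi$ and a block of
$\pi'$. For a map $\phi$ into $\St$, the read $\pi \circ \phi$ puts $x$
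and $y$ in one block if and only if $\phi(x) \equiv_\pi \phi(y)$. The
\emph{overlap} $f_\pi(s,t)$ is $1$ if $s \equiv_\pi t$, and $0$
otherwise. The following properties are immediate. We list them because
the present section and Section~\ref{sec:connected} use nothing else
about reads, which will matter in Section~\ref{sec:noisy}.
\begin{enumerate}[(R1)]
\item The product of reads is associative and commutative, under the
  natural identifications of the underlying sets. A one-element set
  carries exactly one read, which is neutral for the product. The
  identity map fixes every read, and
  $(\pi \circ \phi) \circ \psi = \pi \circ (\phi \circ \psi)$ and
  $(\pi \times \pi') \circ (\phi \times \phi') =
  (\pi \circ \phi) \times (\pi' \circ \phi')$ hold.
\item The relation $\refines$ is a partial order, and it is preserved by
  products and by $\pi \mapsto \pi \circ \phi$.
\item The overlap is symmetric, has values in $[0,1]$, and satisfies
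  $f_\pi(s,s) = 1$,
  \[
    f_{\pi \circ \phi}(x,y) = f_\pi(\phi(x),\phi(y)), \qquad
    f_{\pi \times \pi'}((s,s'),(t,t')) = f_\pi(s,t) f_{\pi'}(s',t').
  \]
  If $\pi \refines \rho$, then $f_\pi \le f_\rho$. If
  $\psi: \St \to \St$ satisfies $f_\pi(s,\psi(s)) = 1$ for all $s$, then
  $\pi \circ \psi = \pi$.
\end{enumerate}
By (R1), one recovers $\pi$ from $\pi \times \pi'$ by fixing the second
coordinate, and likewise for $\pi'$.

\paragraph{Devices.}
The following notions are from~\cite{KMT}. An \emph{ASD}, or
\emph{device}, is a pair $D = (\St^D, \Pi^D)$, where $\St^D$ is a finite
nonempty set of \emph{states} and $\Pi^D$ is a finite nonempty set of
reads on it. The \emph{direct product} $D \times D'$ has state space
$\St^D \times \St^{D'}$, and its reads are all $\pi \times \pi'$ with
$\pi \in \Pi^D$ and $\pi' \in \Pi^{D'}$. The empty product is the device
with one state. An ASD is \emph{binary} if each of its reads has two
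blocks. The \emph{perfect} device $C_m$ has $m$ states, and its only read
is the partition into singletons.

A \emph{reduction} of $D$ to $D'$ is a pair of maps
$\phi: \St^D \to \St^{D'}$ and $\alpha: \Pi^D \to \Pi^{D'}$ with
$\alpha(\pi) \circ \phi \refines \pi$ for all $\pi \in \Pi^D$. We write
$D \equiv D'$, and call the devices \emph{equivalent}, if there are
reductions in both directions. Equivalence is compatible with products.
A device is \emph{trivial} if it is equivalent to the device with one
state. A non-trivial device $D$ is \emph{prime} if $D \equiv A \times B$
forces $A$ or $B$ to be trivial. A \emph{prime factorization} of $D$ is
a product of primes that is equivalent to $D$.

It is convenient to work with a stricter relation. An
\emph{isomorphism} from $D$ to $D'$ is a bijection
$\phi: \St^D \to \St^{D'}$ with
$\Pi^D = \{\pi' \circ \phi \mid \pi' \in \Pi^{D'}\}$. If one exists, we
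write $D \cong D'$. A device is \emph{indecomposable} if it has at least
two states and is not isomorphic to a product of two devices with at
least two states each. By induction on the number of states, every device
is isomorphic to a product of indecomposable devices.

We call $D$ \emph{separated} if for all states $s \ne t$ there is
$\pi \in \Pi^D$ with $f_\pi(s,t) < 1$. It is \emph{minimal} if, in
addition, $\Pi^D$ is an antichain. By~\cite[Theorem~2]{KMT}, this agrees
with the notion of minimality used there. For ASD's, the next lemma is
essentially contained in~\cite[Section~3.3]{KMT}.
Appendix~\ref{app:minimal} derives it from (R1)--(R3).

\begin{lemma}
\label{lem:minimal}
\begin{enumerate}[(i)]
\item Every device is equivalent to a minimal one.
\item Equivalent minimal devices are isomorphic.
\item $A \times B$ is separated (minimal) if and only if both $A$ and $B$
  are separated (minimal).
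\item A minimal device $D$ is prime if and only if it is indecomposable.
  Up to equivalence of the factors, the prime factorizations of $D$ are
  exactly the products of indecomposable devices that are isomorphic
  to~$D$.
\end{enumerate}
\end{lemma}

\paragraph{Graphs.}
Graphs are finite and simple. In the \emph{Cartesian product}
$\G \cart \G'$, two pairs of vertices are adjacent if they agree in one
coordinate and are adjacent in the other. A graph with at least two
vertices is \emph{prime} if it is not a Cartesian product of two smaller
graphs. We use the following form of the theorem of Sabidussi and
Vizing~\cite{Sab60,Viz63} (see~\cite[Chapter~6]{HIK}).

\begin{theorem}
\label{thm:sv}
Let $\phi: \G_1 \cart \cdots \cart \G_m \to \G'_1 \cart \cdots \cart
\G'_n$ be an isomorphism between products of connected prime graphs.
Then $m = n$, and there are a permutation $\gamma$ and isomorphisms
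$\phi_i: \G_i \to \G'_{\gamma(i)}$ such that
$\phi(v)_{\gamma(i)} = \phi_i(v_i)$ for all $v$ and $i$.
\end{theorem}

\section{Connected Devices}
\label{sec:connected}

\subsection{The Skeleton of a Device}

For states $s,t$ of a device $D$, let
\[
  \kappa_D(s,t) = \frac{1}{|\Pi^D|} \sum_{\pi \in \Pi^D} f_\pi(s,t).
\]
For an ASD, this is the probability that a random read fails to tell $s$
from $t$. Thus $D$ is separated if and only if $\kappa_D(s,t) < 1$ for all
$s \ne t$. The map $(\pi,\pi') \mapsto \pi \times \pi'$ is a bijection
from $\Pi^A \times \Pi^B$ to $\Pi^{A \times B}$, so that
\begin{equation}
  \label{eq:kappa}
  \kappa_{A \times B}((a,b),(a',b')) = \kappa_A(a,a')\,\kappa_B(b,b').
\end{equation}
The \emph{components} of $D$ are the connected components of the graph
that joins $s \ne t$ whenever $\kappa_D(s,t) > 0$. For an ASD, they are the
blocks of the join of all reads. We call $D$ \emph{connected} if it has
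only one component.

\begin{definition}
The \emph{skeleton} $\Gamma(D)$ of a separated device $D$ is the graph on
$\St^D$ in which $s \ne t$ are adjacent if $\kappa_D(s,t) > 0$ and there
is no state $u$ with both $\kappa_D(s,u) > \kappa_D(s,t)$ and
$\kappa_D(u,t) > \kappa_D(s,t)$.
\end{definition}

The rule for deleting edges is that of the relative neighbourhood
graph~\cite{Tou80}. Clearly, an isomorphism of devices is an isomorphism
of their skeletons.

\begin{lemma}
\label{lem:skeleton}
Let $D$, $A$ and $B$ be separated devices.
\begin{enumerate}[(i)]
\item The components of $D$ are the connected components of $\Gamma(D)$.
\item $\Gamma(A \times B) = \Gamma(A) \cart \Gamma(B)$.
\end{enumerate}
In particular, the components of $A \times B$ are the products of a
component of $A$ and a component of $B$.
\end{lemma}
\begin{proof}
For (i), we show that any $s,t$ with $\kappa_D(s,t) > 0$ are joined by a
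path in $\Gamma(D)$. We use downward induction on the finitely many
values of $\kappa_D$. If $s = t$, or if $s$ and $t$ are adjacent, there is
nothing to prove. Otherwise, there is a state $u$ for which
$\kappa_D(s,u)$ and $\kappa_D(u,t)$ both exceed $\kappa_D(s,t)$, and the
induction hypothesis gives paths from $s$ to $u$ and from $u$ to $t$.

For (ii), write $\kappa = \kappa_{A \times B}$, and let $s = (a,b)$ and
$t = (a',b')$ be distinct. If $\kappa(s,t) = 0$, then by~(\ref{eq:kappa})
they are adjacent in neither graph. So assume $\kappa(s,t) > 0$.

Suppose that $a \ne a'$ and $b \ne b'$. Then $\kappa_A(a,a')$ and
$\kappa_B(b,b')$ lie strictly between $0$ and $1$. For $u = (a,b')$, both
$\kappa(s,u) = \kappa_B(b,b')$ and $\kappa(u,t) = \kappa_A(a,a')$ exceed
$\kappa(s,t)$. Hence $s$ and $t$ are again adjacent in neither graph.

Suppose that $b = b'$, so that $\kappa(s,t) = \kappa_A(a,a')$. If a state
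$c$ prevents $a,a'$ from being adjacent in $\Gamma(A)$, then $(c,b)$
prevents $s,t$ from being adjacent in $\Gamma(A \times B)$. Conversely, if
$(c,d)$ does the latter, then $c$ does the former, since $\kappa_B \le 1$.
The case $a = a'$ is symmetric.
\end{proof}

\subsection{Isomorphisms Between Products}

Let $D$ be separated and connected, with at least two states. Write
$\Gamma(D)$ as a Cartesian product of prime graphs with vertex sets
$\St_i$, $i \in \I$, and identify $\St^D$ with $\prod_{i \in \I} \St_i$.
Note that $|\St_i| \ge 2$. For $\W \subseteq \I$, let
$\St_\W = \prod_{i \in \W} \St_i$, and let $s_\W$ be the projection of a
state $s$ to $\St_\W$. Fix a state $o$. Let $\iota_\W: \St_\W \to \St^D$
fill in the missing coordinates from $o$, and let $D_\W$ be the device on
$\St_\W$ with the reads $\pi \circ \iota_\W$, $\pi \in \Pi^D$. We call $\W$
a \emph{cut} if $D = D_\W \times D_{\I - \W}$.

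\begin{lemma}
\label{lem:cuts}
Let $\phi$ be an isomorphism from $D$ to a product
$A_1 \times \cdots \times A_m$ of indecomposable devices. Then the minimal
nonempty cuts partition $\I$. They can be listed as $\U_1, \ldots, \U_m$
in such a way that
$\phi(s) = (\phi_1(s_{\U_1}), \ldots, \phi_m(s_{\U_m}))$ for isomorphisms
$\phi_j: D_{\U_j} \to A_j$.
\end{lemma}
\begin{proof}
The $A_j$ are separated by Lemma~\ref{lem:minimal}. By
Lemma~\ref{lem:skeleton}, they are connected, and $\phi$ is an isomorphism
from $\Gamma(D)$ to $\Gamma(A_1) \cart \cdots \cart \Gamma(A_m)$. Factor
each $\Gamma(A_j)$ into prime graphs and apply Theorem~\ref{thm:sv}. This
gives a partition of $\I$ into nonempty sets $\U_1, \ldots, \U_m$ and
bijections $\phi_j: \St_{\U_j} \to \St^{A_j}$ such that $\phi$ has the
stated form. Identifying states along the $\phi_j$, we get
$D = A_1 \times \cdots \times A_m$. Fixing the coordinates outside $\U_j$
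and using (R1) shows that $A_j = D_{\U_j}$. In the same way, the product of
the remaining factors is $D_{\I - \U_j}$. So $\U_j$ is a cut.

Now let $\W$ be any cut. Fixing the coordinates outside $\U_j$ in
$D = D_\W \times D_{\I - \W}$ gives, again by (R1),
\[
  A_j = D_{\U_j} = D_{\U_j \cap \W} \times D_{\U_j - \W}.
\]
Since $A_j$ is indecomposable, $\U_j \cap \W$ or $\U_j - \W$ is empty. Thus
every cut is a union of some of the $\U_j$, and these are exactly the
minimal nonempty cuts.
\end{proof}

\begin{theorem}
\label{thm:connected}
Let $A_1, \ldots, A_m$ and $B_1, \ldots, B_n$ be separated, connected and
indecomposable, and let $\phi$ be an isomorphism from
$A_1 \times \cdots \times A_m$ to $B_1 \times \cdots \times B_n$. Then
$m = n$, and there are a permutation $\gamma$ and isomorphisms
$\phi_j: A_j \to B_{\gamma(j)}$ such that
$\phi(s)_{\gamma(j)} = \phi_j(s_j)$ for all $s$ and $j$.
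\end{theorem}
\begin{proof}
The case $m = 0$ is clear. Otherwise, $D = A_1 \times \cdots \times A_m$ is
separated and connected. Apply Lemma~\ref{lem:cuts} once to the identity
map and once to $\phi$. The minimal nonempty cuts are the same in both
applications. We let $\gamma$ match the two listings, and compose the
corresponding isomorphisms of factors.
\end{proof}

\section{General ASD's and Unique Factorizations}
\label{sec:general}

This section is devoted to our main theorem. All reads in it are
partitions.

\begin{theorem}
\label{thm:main}
Every ASD has a prime factorization. If $D_1, \ldots, D_m$ and
$D'_1, \ldots, D'_n$ are prime ASD's with
$D_1 \times \cdots \times D_m \equiv D'_1 \times \cdots \times D'_n$, then
$m = n$, and there is a permutation $\gamma$ with
$D_i \equiv D'_{\gamma(i)}$ for all $i$.
\end{theorem}

\subsection{Labelled Devices}

An ASD is not determined by its components, because one must also know
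which reads of different components are performed together. We keep track
of this with labels. Fix a finite nonempty set $\Q$.

\begin{definition}
A \emph{$\Q$-device} $X$ consists of a finite nonempty set $\St^X$ and a
read $\pi^X_q$ on it for each $q \in \Q$, such that the \emph{underlying
ASD} $[X] = (\St^X, \{\pi^X_q \mid q \in \Q\})$ is separated. Labels $q,r$
\emph{agree on $X$} if $\pi^X_q = \pi^X_r$. A \emph{$\Q$-isomorphism} is a
bijection $\phi: \St^X \to \St^Y$ with $\pi^X_q = \pi^Y_q \circ \phi$ for
all $q$. If one exists, we write $X \cong_\Q Y$.
\end{definition}

The \emph{sum} $X \oplus Y$ has the disjoint union of $\St^X$ and $\St^Y$ as
its state space, and the reads $\pi^X_q \cup \pi^Y_q$. The \emph{product}
$X \otimes Y$ has state space $\St^X \times \St^Y$ and the reads
$\pi^X_q \times \pi^Y_q$. Up to $\Q$-isomorphism, both operations are
commutative and associative, and $\otimes$ distributes over $\oplus$. Each
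block of each read lies inside a component of $[X]$. Hence $X$ is the sum
of its restrictions to these components. The restrictions are connected,
and we call them the \emph{components} of $X$.

In $X \otimes Y$, both factors are read with the same label. The link to
the direct product is given by the following notion. We call
$X_1, \ldots, X_k$ \emph{independent} if, for all
$q_1, \ldots, q_k \in \Q$, there is a label $q$ that agrees with $q_i$ on
$X_i$ for every $i$. In this case,
\begin{equation}
  \label{eq:indep}
  [X_1 \otimes \cdots \otimes X_k] = [X_1] \times \cdots \times [X_k].
\end{equation}
Conversely, suppose that $[X] \cong A_1 \times \cdots \times A_k$. Under
the isomorphism, each $\pi^X_q$ corresponds to a unique product
$\pi_1 \times \cdots \times \pi_k$ of reads of the $A_i$, and all such
products occur. Setting $\pi^{X_i}_q = \pi_i$, we obtain independent
$\Q$-devices with $[X_i] = A_i$ and
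$X \cong_\Q X_1 \otimes \cdots \otimes X_k$. We refer to this as
\emph{labelling the factors}.

A $\Q$-device $Y$ is \emph{elementary} if $[Y]$ is connected and
indecomposable.

\begin{lemma}
\label{lem:squarefree}
Every connected $\Q$-device $K$ is $\Q$-isomorphic to a product
$Y_1 \otimes \cdots \otimes Y_k$ of $k \ge 0$ independent elementary
$\Q$-devices. The factors are unique up to order and $\Q$-isomorphism, and
no two of them are $\Q$-isomorphic.
\end{lemma}
\begin{proof}
For existence, write $[K]$ as a product of indecomposable devices and label
the factors. They are connected by Lemma~\ref{lem:skeleton}.

Let $\phi$ be a $\Q$-isomorphism between two such products, with factors
$Y_j$ and $Y'_j$. By~(\ref{eq:indep}), Theorem~\ref{thm:connected} applies
to $\phi$. After reordering the factors, we have
$\phi = \phi_1 \times \cdots \times \phi_k$. For every $q$, the product of
the reads $\pi^{Y_j}_q$ then equals the product of the reads
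$\pi^{Y'_j}_q \circ \phi_j$. Hence each $\phi_j$ is a $\Q$-isomorphism.

For the last claim, observe that $[Y_i]$ has at least two reads. Indeed, a
separated ASD with a single read is perfect, and a perfect device with at
least two states is not connected. So there are labels $q,r$ that do not
agree on $Y_i$. Let $j \ne i$. By independence, some label $p$ agrees with
$q$ on $Y_i$ and with $r$ on $Y_j$. If $Y_i \cong_\Q Y_j$, then $p$ also
agrees with $r$ on $Y_i$, which contradicts the choice of $q$ and $r$.
\end{proof}

\subsection{The Polynomial of a Device}

Choose one elementary $\Q$-device $Y$ from each $\Q$-isomorphism class, and
give it a variable $x_Y$. For a connected $K$, let
$m_K = x_{Y_1} \cdots x_{Y_k}$, where the $Y_j$ represent the factors from
Lemma~\ref{lem:squarefree}. For any $\Q$-device $X$, put
\[
  F_X = \sum_K m_K,
\]
where $K$ runs over the components of $X$. By Lemma~\ref{lem:squarefree},
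this polynomial depends only on the $\Q$-isomorphism class of $X$, and it
is \emph{multilinear}: it has degree at most one in each variable.

In the other direction, let $G \ne 0$ be a polynomial in the $x_Y$ with
nonnegative integer coefficients. We define the $\Q$-device $\ev{G}$ by
substituting $Y$ for $x_Y$ and the one-state device for $1$, and evaluating
with $\oplus$ and $\otimes$. Then
\[
  \ev{GH} \cong_\Q \ev{G} \otimes \ev{H}
  \qquad \text{and} \qquad
  \ev{F_X} \cong_\Q X.
\]
For an integer $a \ge 1$, all labels agree on $\ev{a}$, and so
$[\ev{aG}] \cong C_a \times [\ev{G}]$. The \emph{support} of $G$ is the set
of all $Y$ such that $x_Y$ occurs in $G$. For a finite set $\U$ of
elementary $\Q$-devices, let
\[
  \R_\U = \bigl\{ (\pi^Y_q)_{Y \in \U} \,\big|\, q \in \Q \bigr\}.
\]

\begin{lemma}
\label{lem:poly}
\begin{enumerate}[(i)]
\item Two labels agree on $\ev{G}$ if and only if they agree on every $Y$
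  in the support of $G$.
\item Let $G_1, \ldots, G_k$ have pairwise disjoint supports
  $\U_1, \ldots, \U_k$, with union $\U$. Then $\ev{G_1}, \ldots, \ev{G_k}$
  are independent if and only if
  $\R_\U = \R_{\U_1} \times \cdots \times \R_{\U_k}$.
\item If $X_1, \ldots, X_k$ are independent, then
  $F_{X_1 \otimes \cdots \otimes X_k} = F_{X_1} \cdots F_{X_k}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Two labels agree on a sum, or on a product, if and only if they agree on
both operands. This proves (i), and (ii) follows from (i) and the definition
of independence.

For (iii), equation~(\ref{eq:indep}) and Lemma~\ref{lem:skeleton} show that
the components of $X_1 \otimes \cdots \otimes X_k$ are the products
$K = K_1 \otimes \cdots \otimes K_k$, where $K_i$ is a component of $X_i$.
Write each $K_i$ as a product of independent elementary devices $Y_{ij}$.
We claim that all the $Y_{ij}$ together are independent. Given labels
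$q_{ij}$, choose for each $i$ a label $q_i$ that agrees with $q_{ij}$ on
$Y_{ij}$ for all $j$. Then choose $q$ that agrees with $q_i$ on $X_i$ for all
$i$. By (i), $q$ agrees with $q_i$, and thus with $q_{ij}$, on $Y_{ij}$. This
proves the claim. Consequently $m_K = m_{K_1} \cdots m_{K_k}$, and summing
over all $K$ gives (iii).
\end{proof}

\subsection{The Prime Factors}

By Lemma~\ref{lem:poly}, a factorization of a device has to split both its
polynomial and the set $\R_\U$ belonging to its support. We express the two
conditions at once in terms of random variables.

Let $(Z_v)_{v \in \V}$ be a finite family of random variables on a finite
probability space, and write $Z_\U = (Z_v)_{v \in \U}$. Call
$\U \subseteq \V$ a \emph{split} if $Z_\U$ and $Z_{\V - \U}$ are
stochastically independent. A minimal nonempty split is an \emph{atom}. The
next fact is well known (see, e.g.,~\cite{MG23}).

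\begin{lemma}
\label{lem:splits}
The atoms partition $\V$, and the splits are the unions of atoms. If
$\U_1, \ldots, \U_k$ are pairwise disjoint splits, then
$Z_{\U_1}, \ldots, Z_{\U_k}$ are mutually independent.
\end{lemma}
\begin{proof}
Let $\U$ and $\W$ be splits. Then $Z_{\U \cap \W}$ is independent of
$Z_{\U - \W}$, and the pair of them is independent of $Z_{\V - \U}$. So all
three are mutually independent, and $\U \cap \W$ is a split. Since
complements of splits are splits, the splits form a Boolean algebra. The last
claim holds because each $Z_{\U_i}$ is independent of the tuple of all the
others.
\end{proof}

Now let $D$ be a separated ASD. Take $\Q = \Pi^D$, and let $X$ be the
$\Q$-device in which every read of $D$ is its own label. Let $F = F_X$, let
$\V$ be the support of $F$, and let $c$ be the greatest common divisor of its
coefficients. Choose a component $K$ of $X$ and a label $q \in \Q$ uniformly
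and independently at random. For $Y \in \V$, let $\varepsilon_Y \in \{0,1\}$
be the exponent of $x_Y$ in $m_K$, and put
\[
  Z_Y = (\varepsilon_Y, \pi^Y_q).
\]
From now on, splits and atoms refer to this family.

For $\U \subseteq \V$, set all variables of $F$ outside $\U$ to $1$, and
divide the result by the greatest common divisor of its coefficients. Call
this polynomial $F_\U$. Its support is $\U$, and it is a positive multiple of
the probability generating function of $\varepsilon_\U$. Finally, define the
ASD
\[
  E_\U = [\ev{F_\U}].
\]
It has one state if $\U$ is empty, and at least two states otherwise.

\begin{lemma}
\label{lem:divisors}
\begin{enumerate}[(i)]
\item If $\U_1, \ldots, \U_k$ are pairwise disjoint splits with union $\U$,
  then $E_\U \cong E_{\U_1} \times \cdots \times E_{\U_k}$.
\item If $D \cong A_1 \times \cdots \times A_m$, then there are pairwise
  disjoint splits $\W_1, \ldots, \W_m$ with union $\V$, and positive integers
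  $c_1, \ldots, c_m$ with product $c$, such that
  $A_j \cong C_{c_j} \times E_{\W_j}$ for all $j$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (i), the $Z_{\U_i}$ are mutually independent by Lemma~\ref{lem:splits}.
Hence the generating function of $\varepsilon_\U$ is the product of those of
the $\varepsilon_{\U_i}$, and $F_\U$ is a positive multiple of
$F_{\U_1} \cdots F_{\U_k}$. By Gauss's lemma, this product has coprime
coefficients, as does $F_\U$. So the two polynomials are equal. Moreover, the
range of a tuple of independent random variables is the product of their
ranges, which gives $\R_\U = \R_{\U_1} \times \cdots \times \R_{\U_k}$. By
Lemma~\ref{lem:poly}(ii), the $\ev{F_{\U_i}}$ are independent, and
(\ref{eq:indep}) yields the claim.

For (ii), label the factors to get independent $X_1, \ldots, X_m$ with
$[X_j] = A_j$. By Lemma~\ref{lem:poly}(iii),
\begin{equation}
  \label{eq:factor}
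  F = F_{X_1} \cdots F_{X_m}.
\end{equation}
Let $\W_j$ be the support of $F_{X_j}$. The degree in any one variable is
additive under products, and $F$ is multilinear. Therefore, the $\W_j$ are
pairwise disjoint, and their union is $\V$. Now~(\ref{eq:factor}) says that
$\varepsilon_{\W_1}, \ldots, \varepsilon_{\W_m}$ are mutually independent.

Since $X_j \cong_\Q \ev{F_{X_j}}$, Lemma~\ref{lem:poly}(ii) gives
$\R_\V = \R_{\W_1} \times \cdots \times \R_{\W_m}$. Distinct labels do not
agree on $X$, so the map $q \mapsto (\pi^Y_q)_{Y \in \V}$ is injective by
Lemma~\ref{lem:poly}(i). The random tuple $(\pi^Y_q)_{Y \in \V}$ is thus
uniformly distributed on this product set, and its $m$ parts are mutually
independent. As $K$ and $q$ are chosen independently, it follows that
$Z_{\W_1}, \ldots, Z_{\W_m}$ are mutually independent. So every $\W_j$ is a
split.

Setting the variables outside $\W_j$ to $1$ in~(\ref{eq:factor}) shows that
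$F_{X_j} = c_j F_{\W_j}$, where $c_j$ is the greatest common divisor of the
coefficients of $F_{X_j}$. Gauss's lemma gives $c_1 \cdots c_m = c$. Finally,
$A_j \cong [\ev{c_j F_{\W_j}}] \cong C_{c_j} \times E_{\W_j}$.
\end{proof}

\begin{proposition}
\label{prop:explicit}
Let $D$ be a separated ASD. Let $c = p_1 \cdots p_r$ with prime numbers $p_i$,
and let $\U_1, \ldots, \U_k$ be the atoms. In every product of indecomposable
devices that is isomorphic to $D$, the factors are, up to order and
isomorphism,
\[
  C_{p_1}, \ldots, C_{p_r}, E_{\U_1}, \ldots, E_{\U_k}.
\]
\end{proposition}
\begin{proof}
Let $A_1, \ldots, A_m$ be the factors, and take $c_j$ and $\W_j$ from
Lemma~\ref{lem:divisors}(ii). We have $C_{ab} \cong C_a \times C_b$. Together
with Lemma~\ref{lem:divisors}(i), this shows that $A_j$ is isomorphic to the
product of the $C_p$ for the prime factors $p$ of $c_j$, counted with
multiplicity, and of the $E_\U$ for the atoms $\U \subseteq \W_j$. Each of
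these devices has at least two states. As $A_j$ is indecomposable, the product
has exactly one factor. Since $c_1 \cdots c_m = c$ and every atom lies in
exactly one $\W_j$, each entry of the list is used exactly once.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:minimal}(i), we may replace the given ASD by a minimal one,
say $D$. By Lemma~\ref{lem:minimal}(iv), its prime factorizations are, up to
equivalence of the factors, the products of indecomposable devices isomorphic
to $D$. Such a product exists, and by Proposition~\ref{prop:explicit} its
factors are determined by $D$.
\end{proof}

In other words, the equivalence classes of ASD's form a free commutative
monoid under the direct product. The following consequences are obtained by
comparing prime factors.

\begin{corollary}
Let $A$, $B$ and $E$ be ASD's.
\begin{enumerate}[(i)]
\item If a prime ASD is a factor of $A \times B$, then it is a factor of $A$
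  or of $B$.
\item If $A \times E \equiv B \times E$, or if $A^k \equiv B^k$ for some
  $k \ge 1$, then $A \equiv B$.
\item A product of binary ASD's has no other prime factorization, up to order
  and equivalence.
\end{enumerate}
\end{corollary}

Statements of the type (ii) are known for finite relational structures from the
work of Lov\'asz~\cite{Lov67}. Part (iii) contains~\cite[Theorem~12]{KMT}. It
uses that binary ASD's are prime. To see this, note that the largest number of
blocks of a read is invariant under equivalence and multiplicative under
products~\cite[Proposition~5]{KMT}, and that it equals $1$ only for trivial
devices.

As an example, we show that factoring $F$ alone does not give the primes. Let
$\Q = \{0,1\}^2$. Let $Y_1,Y_2,Y_3$ each store two bits $(s_0,s_1)$, and let
them reveal $s_{q_1}$, $s_{q_2}$ and $s_{q_1 + q_2 \bmod 2}$, respectively,
under the label $(q_1,q_2)$. They are elementary and pairwise independent. The
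ASD underlying $\ev{(1 + x_{Y_1})(x_{Y_2} + x_{Y_3})}$ has 40 states and four
reads with 12 blocks each, so it is minimal. Its polynomial is
$(1 + x_{Y_1})(x_{Y_2} + x_{Y_3})$, and $c = 1$. However, the reads of any two
of the $Y_i$ determine the read of the third. Hence $\V$ is an atom, and the
device is prime.

\section{Complexity of Factorization}
\label{sec:complexity}

We now ask how hard it is to find the factors. An ASD is given by listing its
states and its reads.

\begin{theorem}
\label{thm:complexity}
\begin{enumerate}[(i)]
\item The prime factorization of an ASD can be computed in polynomial time
  with an oracle for graph isomorphism.
\item Graph isomorphism is polynomial-time many-one reducible to deciding
  whether a minimal ASD with two reads is not prime.
\item Without an oracle, polynomial time suffices to factor a minimal
  connected ASD. It also suffices to decide whether an arbitrary ASD is
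  equivalent to a product of binary ASD's, and to find these factors.
\end{enumerate}
\end{theorem}

By Babai's algorithm~\cite{Bab16}, part (i) implies that every ASD can be
factored in quasipolynomial time. Part (ii) adapts an idea that Feigenbaum and
Sch\"affer~\cite{FS86} and Calderoni, Margara and Marzolla~\cite{CMM20} used for
graph products.

First, we need to compute atoms. Polynomial-time algorithms for the closely
related tasks of factoring relations and multilinear polynomials appear
in~\cite{OKA08,SV10}. We give a short argument for our setting.

\begin{lemma}
\label{lem:atoms}
Given the table of values of $(Z_v)_{v \in \V}$ on a uniform probability space,
the atoms can be computed in polynomial time.
\end{lemma}
\begin{proof}
Whether a given set is a split can be tested by comparing frequencies. We add
the variables one at a time. Let $\U_1, \ldots, \U_k$ be the atoms of the family
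indexed by $\V - \{v\}$. We claim that the atoms of $\V$ not containing $v$ are
exactly those $\U_i$ that are splits of $\V$. The remaining elements then form
the atom containing $v$, so $k$ tests suffice for this step.

Let $\W$ be an atom of $\V$ with $v \notin \W$. It is a split of $\V - \{v\}$,
so it contains some $\U_i$. Then $Z_{\U_i}$ is independent of $Z_{\W - \U_i}$,
and $Z_\W$ is independent of $Z_{\V - \W}$. Hence $\U_i$ is a split of $\V$, and
$\W = \U_i$. Conversely, if $\U_i$ is a split of $\V$, then it contains an atom
of $\V$. By what we just showed, this atom is $\U_i$ itself.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:complexity}]
For (i), we use the following algorithm.
\begin{enumerate}[1.]
\item Make the input $D$ minimal by deleting redundant states and reads, as in
  Appendix~\ref{app:minimal}. Form the $\Q$-device $X$ with $\Q = \Pi^D$, and
  find its components.
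\item For each component $K$ with at least two states, compute $\Gamma([K])$
  and its Cartesian prime factorization, including coordinates for the vertices.
  This takes polynomial time~\cite{IP07}. There are at most $\log_2 |\St^D|$
  prime graphs, so we can test every subset of them for being a cut. By
  Lemma~\ref{lem:cuts}, the minimal nonempty cuts give the indecomposable
  factors of $[K]$. Label these factors.
\item Sort all the elementary devices found into $\Q$-isomorphism classes.
\item Compute $F$, $c$, and the atoms (Lemma~\ref{lem:atoms}). Output the list in
  Proposition~\ref{prop:explicit}. Since $c \le |\St^D|$, trial division factors
  $c$, and each output device has at most $|\St^D|$ states.
\end{enumerate}
Only Step~3 needs the oracle. Represent a $\Q$-device $Y$ by a graph with one
vertex for each state, and one vertex of colour $q$ for each block of each
$\pi^Y_q$. The states get a further colour, and each block is joined to its
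elements. Two $\Q$-devices are $\Q$-isomorphic if and only if these coloured
graphs are isomorphic, and isomorphism of coloured graphs reduces to ordinary
graph isomorphism.

For (ii), we may assume that the input graphs $\G$ and $\G'$ are connected and
have at least three vertices. Let $\Q = \{1,2\}$. The states of $X_\G$ are the
pairs $(v,e)$ in which $v$ is an endpoint of the edge $e$. Read~$1$ reveals $v$,
and read~$2$ reveals $e$. This $\Q$-device is connected, and its two reads are
incomparable. The blocks of the two reads correspond to the vertices and the
edges, and two such blocks meet exactly when the vertex lies on the edge. So
$X_\G \cong_\Q X_{\G'}$ if and only if $\G \cong \G'$.

Let $D = [X_\G \oplus X_{\G'}]$, a minimal ASD with two reads and two components.
If $\G \cong \G'$, then $D \cong C_2 \times [X_\G]$ is not prime. Conversely, let
$D \cong A \times B$, where both factors have at least two states. As
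$|\Pi^A| \cdot |\Pi^B| = 2$, we may assume that $A$ has a single read. Being
separated, $A$ is perfect. Counting components shows that $A \cong C_2$ and that
$B$ is connected. After labelling the factors, both components of
$X_\G \oplus X_{\G'}$ are $\Q$-isomorphic to the labelled $B$. Hence
$\G \cong \G'$.

For the first claim of (iii), Step~2 already gives the answer. For the second,
note that making a binary ASD minimal keeps it binary. A minimal binary ASD is
either $C_2$ or connected, since two distinct partitions with two blocks have a
join with one block. Therefore, if $D$ is equivalent to a product of binary
ASD's, then after Step~1 it is isomorphic to
$C_{2^\ell} \times B_1 \times \cdots \times B_k$ with connected indecomposable
binary $B_i$. By Theorem~\ref{thm:connected}, all factors found in Step~2 are then
binary, and we reject if this is not the case. In a binary $\Q$-device with a
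fixed state $o$, a state $s$ is determined by the set of labels $q$ with
$s \equiv_{\pi_q} o$. So a $\Q$-isomorphism is determined by the image of $o$, and
Step~3 can be done by trying all images. By Theorem~\ref{thm:main}, it remains to
check whether all factors output in Step~4 are binary.
\end{proof}

We remark that a similar encoding settles the complexity of equivalence. Add a
vertex for each read, join it to its blocks, and use three colours for states,
blocks and reads. By Lemma~\ref{lem:minimal}(ii), two minimal ASD's are
equivalent if and only if the resulting graphs are isomorphic. Together with the
hardness result in~\cite[Theorem~8]{KMT}, this makes equivalence of ASD's
complete for graph isomorphism.

\section{Noisy and Quantum Devices}
\label{sec:noisy}

A \emph{noisy read} on $\St$ is a family $\rho = (\rho_s)_{s \in \St}$ of density
matrices on a finite-dimensional Hilbert space. Classical channels correspond to
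diagonal matrices. We write $\rho \refines \tau$ if some completely positive
trace-preserving map sends $\rho_s$ to $\tau_s$ for all $s$, and we identify
$\rho$ and $\tau$ if this holds in both directions. Put
\[
  (\rho \times \tau)_{(s,t)} = \rho_s \otimes \tau_t, \qquad
  (\rho \circ \phi)_s = \rho_{\phi(s)}, \qquad
  f_\rho(s,t) = \bigl\| \sqrt{\rho_s} \sqrt{\rho_t} \bigr\|_1 ,
\]
where $\otimes$ now denotes the tensor product of matrices. A partition is the
special case in which the blocks are encoded by orthogonal pure states.

Properties (R1) and (R2) hold, because a fixed state can be appended or
discarded, tensor factors can be permuted, and the maps above can be composed and
tensored. The function $f_\rho$ is the fidelity. It is symmetric, lies in $[0,1]$,
equals $1$ exactly for equal matrices, is multiplicative under tensor products,
and does not decrease under completely positive trace-preserving
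maps~\cite[Chapter~3]{Wat18}. So it is well defined and satisfies (R3).

A \emph{noisy device} is a finite nonempty set of states with a finite nonempty
set of noisy reads. The definitions of Sections~\ref{sec:preliminaries}
and~\ref{sec:connected} carry over word for word. In particular, the maps $\phi$
and $\alpha$ in a reduction are still deterministic. A noisy device is connected,
for instance, if it has a read no two of whose outputs are orthogonal.

\begin{theorem}
\label{thm:noisy}
\begin{enumerate}[(i)]
\item Every minimal connected noisy device has a factorization into prime noisy
  devices, and it is unique up to order and equivalence of the factors.
\item There is a minimal disconnected noisy device with 63 states and a single
  classical read that has two different prime factorizations.
\end{enumerate}
\end{theorem}
\begin{proof}
Lemma~\ref{lem:minimal} and the results of Section~\ref{sec:connected} were
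derived from (R1)--(R3), so they hold for noisy devices. The factors of a
separated connected device are separated and connected. Thus (i) follows from
Lemma~\ref{lem:minimal}(iv) and Theorem~\ref{thm:connected}.

For (ii), let $N$ have two states and one read, a binary symmetric channel with
error probability $1/4$. For a polynomial $G \ne 0$ with nonnegative integer
coefficients, let $G(N)$ be the device with one read that contains a copy of $N^k$
for each term $x^k$ of $G$, counted with multiplicity. Different copies use
disjoint output alphabets. Then $G(N)$ is minimal, the copies are its components,
and $(GH)(N) \cong G(N) \times H(N)$.

Let $D = (1 + x + \cdots + x^5)(N)$. By the left side of~(\ref{eq:nh}), $D$ has the
factor $(1+x)(N)$, which has 3 states and is therefore prime. By the right side,
$D$ is the product of $(1+x+x^2)(N)$ and $(1+x^3)(N)$. The former has 7 states and
is prime. The latter has two components, with 1 and 8 states. If it were a product
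of two devices with 3 states each, then by Lemma~\ref{lem:skeleton} one of them
would be connected, and the size of every component would be divisible by 3. So it
is prime as well. By Lemma~\ref{lem:minimal}(ii), neither of these two primes is
equivalent to $(1+x)(N)$.
\end{proof}

The example shows where Section~\ref{sec:general} needs deterministic reads. The
device $N$ is connected although it has only one read. Two copies of it are then
independent, and the last claim of Lemma~\ref{lem:squarefree} fails. We leave open
which disconnected noisy devices factor uniquely.

\appendix

\section{Proof of Lemma~\ref{lem:minimal}}
\label{app:minimal}

The arguments follow those of~\cite{KMT}, but use only (R1)--(R3). By (R1) and
(R2), reductions can be composed, and the product of two reductions is a
reduction.

For (i), suppose that $s \ne t$ satisfy $f_\pi(s,t) = 1$ for all $\pi \in \Pi^D$.
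Let $\iota$ be the inclusion of $\St' = \St^D - \{t\}$ in $\St^D$, and let $D'$ be
the device on $\St'$ with the reads $\pi \circ \iota$. Then $D'$ reduces to $D$ via
$\iota$. Let $\psi: \St^D \to \St'$ send $t$ to $s$ and fix all other states. By
(R3), $(\pi \circ \iota) \circ \psi = \pi$, so $D$ reduces to $D'$ via $\psi$.
Repeating this step gives an equivalent separated device. Next, delete every read
that is strictly refined by another read. The result is again equivalent, via the
identity on states. It is still separated, because $\pi \refines \rho$ implies
$f_\pi \le f_\rho$.

For (ii), let $D$ and $D'$ be minimal, with reductions $(\phi,\alpha)$ of $D$ to
$D'$ and $(\phi',\alpha')$ of $D'$ to $D$. If $\phi(s) = \phi(t)$, then
$1 = f_{\alpha(\pi) \circ \phi}(s,t) \le f_\pi(s,t)$ for all $\pi \in \Pi^D$, and
hence $s = t$. So $\phi$ is injective, and so is $\phi'$. Both are therefore
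bijections, and $(\phi' \circ \phi)^k$ is the identity for some $k \ge 1$.
Composing the reductions gives a reduction of $D'$ to $D$ whose map on states is
$(\phi' \circ \phi)^{k-1} \circ \phi' = \phi^{-1}$. Identify the two state spaces
via $\phi$. For each $\pi \in \Pi^D$, there are then $\pi' \in \Pi^{D'}$ and
$\pi'' \in \Pi^D$ with $\pi'' \refines \pi' \refines \pi$. As $\Pi^D$ is an
antichain, all three are equal. Thus $\Pi^D \subseteq \Pi^{D'}$, and equality
follows by symmetry.

For (iii), the claim about separation follows from the multiplicativity of the
overlap. Furthermore, $\pi \times \pi' \refines \rho \times \rho'$ holds if and only
if $\pi \refines \rho$ and $\pi' \refines \rho'$. One direction is (R2), and the
other follows by fixing a coordinate. So $\Pi^{A \times B}$ is an antichain if and
only if $\Pi^A$ and $\Pi^B$ are.

For (iv), let $D$ be minimal. If $D \equiv A_1 \times \cdots \times A_m$, replace
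each $A_j$ by an equivalent minimal device. By (ii) and (iii), the product is then
isomorphic to $D$. Conversely, the factors of any product isomorphic to $D$ are
minimal by (iii). Also, by (ii), a minimal device is trivial if and only if it has
one state. Taking $m = 2$ shows that a minimal device is prime if and only if it is
indecomposable. Applying this to the factors $A_j$ gives the second claim. \qed

\end{document}
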